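# The Optimal Hovering Error of a Thrust-Limited Multi-Rotor UAV with Fixed Yaw and a Small Sideways Load Shift ℓ Is of Order ℓ^{9/2}

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a thrust-limited multi-rotor UAV can hold its geometric center at fixed yaw when a load moves the center of gravity a small distance $\ell$ along the body $x$-axis. The disturbances and their first two derivatives are bounded. It is proved that no deterministic causal controller achieves asymptotic tracking, even with known mass-inertia parameters. The least worst-case position error is of order $\ell^{9/2}$. Under an additional fixed and sufficiently large limit on the pitch acceleration it is of order $\ell^4$, and the transition between these orders is also determined. The lower bounds hold from every initial state. The matching controllers start from a suitable state with initially zero disturbances, and their roll torque is not bounded uniformly in $\ell$. The order $\ell^{9/2}$ is attained by a deliberate pitch vibration.

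## I. INTRODUCTION

A load changes the mass and inertia of a multi-rotor unmanned aerial vehicle (UAV), and it usually moves the center of gravity (CoG) as well. A parcel mounted off-center is the simplest example. The airframe must still hold its position and heading in wind.

Feedback with the robust integral of the sign of the error (RISE) rejects disturbances with two bounded derivatives by continuous inputs [1], and the convergence is exponential [2]. Shi, Li and Dong [3] combined RISE with mass-inertia estimation to obtain asymptotic tracking of position and yaw. Their model keeps the CoG at the geometric center for every load. Other designs allow the CoG to move: [4] studies PID stability under offset loads, and [5] estimates the offset. This raises the question of whether a better estimator or controller could extend the conclusion of [3] to a shifted CoG.

The closest earlier work on the mechanics is by Nguyen, Ha and Lee [6], who control a body point away from the CoG and analyze the resulting internal dynamics. A vertical offset produces zeros of the kind known from planar VTOL aircraft [7]; see [8, Sec. 3.6] for a recent discussion. Performance limits caused by unstable zero dynamics are classical for quadratic costs [9], [10].

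However, these limits do not cover a sideways offset, because the linearization at hover then has no zeros. The error obeys the equation of the ball and beam, whose relative degree is singular at rest. For that system, approximate linearization [11], switching controllers [12] and obstructions to asymptotic tracking by analytic compensators [13] are known. To the author's knowledge, neither an error bound valid for all causal controllers nor the optimal order of the error was known.

The contributions, for hovering with limited thrust and small $\ell$, are as follows.

1) Every deterministic causal controller that regulates the yaw has a worst-case position error of order at least $\ell^{9/2}$. The conclusion of [3] therefore does not extend to arbitrarily small sideways shifts.

2) A controller with Lipschitz thrust and torque attains this order from a suitable initial state. It uses the centrifugal effect of a vibration as an input, an idea from vibrational control [14], [15].

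3) If the pitch acceleration is also limited by $M\ge M_0$, the optimal order is $\ell^4$ for $M\le\ell^{-3/4}$, then $\ell^{5/2}M^{-2}$ up to $M=\ell^{-1}$, and $\ell^{9/2}$ beyond that.

Section II gives the model. Sections III and IV construct the controllers and the worst-case disturbance. Section V proves the bounds, and Section VI concludes.

## II. DYNAMIC MODEL

Let $q$ be the CoG and $R=R_z(\psi)R_y(-\theta)R_x(\phi)$ the attitude, with yaw $\psi$, nose-up pitch $\theta\in(-\pi/2,\pi/2)$ and roll $\phi$. The geometric center is
$$p=q+\ell Re_1,\qquad \ell>0 .$$
With thrust $mu$ along $b=Re_3$, force disturbance $m\delta$ and $a=ge_3+\delta$, the rigid body obeys
$$\ddot q=ub-a,\qquad J\dot\omega+\omega\times J\omega=\tau_B-\Delta_2 . \tag{1}$$
Here $\omega$ is the body angular velocity, and $J$ and the control torque $\tau_B$ are taken about the CoG. The reference is $p=0$, $\psi=0$.

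**Assumption 1.** The disturbances vanish for $t\le0$ and have Lipschitz first derivatives. They satisfy $|\delta^{(j)}|\le D_j$ for $j=0,1,2$, where $D_j>0$ and $D_0<g$. The torque disturbance $\Delta_2$ and its first two derivatives are also bounded.

**Assumption 2.** The controller is deterministic and causal: the motion on $[0,t]$ depends only on the disturbances on $[0,t]$. It may know $m$, $J$ and $\ell$. It respects $|u|\le U$ and $|\ddot\theta|\le M$, where $U>g+D_0$ and $M\in(0,\infty]$.

The choice $M=\infty$ leaves only the thrust limit. In fixed units, define
$$\bar M=\min\{M,\ell^{-1}\},\qquad \mathcal E(\ell,M)=\min\{\ell^4,\ \ell^{5/2}\bar M^{-2}\}. \tag{2}$$
Thus $\ell^{9/2}\le\mathcal E\le\ell^4$ for $\ell\le1$. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on $g,D_0,D_1,D_2,U$.

Write $n(\theta)=(\cos\theta,0,\sin\theta)$ and $k(\theta)=(-\sin\theta,0,\cos\theta)$. Put $\xi=\tan\theta$, $\kappa(\xi)=(1+\xi^2)^{-3/2}$ and
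$$F=a_1+a_3\xi+\ell\kappa(\xi)\dot\xi^2 .$$

**Property 1.** Suppose that $\psi\equiv0$ and
$$u\cos\phi=u_k:=a\cdot k-\ell\ddot\theta+F\sin\theta . \tag{3}$$
Then, with $x=-p_1$,
$$\ddot x=F,\qquad \ddot p_2=-u_k\tan\phi-a_2,\qquad \ddot p_3=0. \tag{4}$$

*Proof.* Here $Re_1=n$ and $b=k\cos\phi-e_2\sin\phi$, so $\ddot p=ub-a+\ell\ddot\theta k-\ell\dot\theta^2n$. Its $n$-component is $-a\cdot n-\ell\dot\theta^2=-F\cos\theta$, and its $k$-component is $F\sin\theta$. Since $n\cos\theta-k\sin\theta=e_1$, (4) follows. ∎

## III. CONTROL DESIGN

The controllers use $a$, $\dot a$ and $\Delta_2$. These are determined by the past states and inputs, and exact differentiators [16] can supply them. The torque is computed from (1) to give $\psi\equiv0$ and the pitch and roll specified below. The flight starts with $p=\dot p=0$ and $\phi=\dot\phi=0$.

### A. Smooth Pitch Controller

For a constant $P\in[0,1]$, consider
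$$\ddot x_0=P+a_1+a_3\xi_0+\ell\kappa(\xi_0)\dot\xi_0^2 , \tag{5}$$
started from $x_0=\dot x_0=\dot\xi_0=0$ and $\xi_0=-P/g$. Let $\lambda=c_0/\ell$, with $c_0>0$ fixed in Lemma 1. Define
$$\zeta=\dot a_1+\dot a_3\xi_0+a_3\dot\xi_0,\qquad z=(\lambda^4x_0,\ \lambda^3\dot x_0,\ \lambda^2\ddot x_0,\ \lambda\zeta),$$
and apply
$$a_3\ddot\xi_0=-2\dot a_3\dot\xi_0-(z_1+4z_2+6z_3+4z_4). \tag{6}$$
The smooth controller takes $P=0$ and $\xi=\xi_0$, so that $x=x_0$.

### B. Vibrating Pitch Controller

Choose a frequency $\Omega\ge\ell^{-5/4}$, and put $\Lambda=\ell^{1/4}\Omega\ge\ell^{-1}$. Run (5) and (6) inside the controller with $P=K\ell^2$, where $K\ge1$ is fixed in Lemma 2. With $\kappa_0=\kappa(\xi_0)$, command
$$\xi=\xi_0+\chi,\qquad \chi=\frac{A}{\Omega}\sin\Omega t,\qquad A=\sqrt{\frac{2(P+v)}{\ell\kappa_0}} . \tag{7}$$
The initial pitch and pitch rate are those given by (7).

The signal $v$ is the output of a linear filter with zero initial state:
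$$v=-\Lambda^2\,\mathcal C(\partial_t/\Lambda)\,x,\qquad \mathcal C(s)=\frac{1+2s}{(1+\varepsilon_0s)^5}. \tag{8}$$
Fix $\varepsilon_0>0$ so small that $s^2(1+\varepsilon_0s)^5+2s+1$ is Hurwitz. This is possible because, as $\varepsilon_0\to0$, two roots tend to $-1$ and five are asymptotic to $-1/\varepsilon_0$.

The mean centrifugal acceleration of the vibration is approximately $P+v$. It cannot be negative, and the bias $P$ lets $v$ take both signs.

### C. Thrust and Roll Controller

The thrust is $u=u_k/\cos\phi$. The variable $r=\tan\phi$ is generated by
$$(1+\partial_t/N)^2r=r_c,\qquad r_c=\frac{2\dot p_2+p_2-a_2}{u_k}, \tag{9}$$
where $N$ is a large constant chosen last.

## IV. DISTURBANCE DESIGN

For the lower bound, take $\Delta_2=0$ and $a=g\,k(\alpha(t))$. The required force then has constant magnitude and turns in the pitch plane.

Fix a smooth periodic function on $[0,\infty)$ that vanishes near $0$ and has slope $-1$ on some interval. Multiply it by a small $s_0>0$ to obtain $\alpha_0$. Choose $s_0$ so that $|\alpha_0|\le1/10$ and the corresponding disturbance satisfies Assumption 1 with bounds $D_j/2$.

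In this section and Section V-B, change the units so that $g=s_0=1$. This changes $\mathcal E$ by a bounded factor. Then $\dot\alpha_0=-1$ on periodically recurring intervals of fixed length, whose midpoints are denoted by $t_j$.

Let $B\ge0$ be a fixed nonzero smooth function supported in $(0,1)$. For signs $\varsigma_j\in\{-1,1\}$, set
$$\alpha(t)=\alpha_0(t)+\ell^2\sum_j\varsigma_jB\Big(\frac{t-t_j}{\ell}\Big). \tag{10}$$
Take $B$ small in $C^2$. Then Assumption 1 holds for all small $\ell$ and all choices of signs.

Write the projection of the CoG onto the $xz$-plane as $\bar q=-\rho\,n(\beta)$, with $\rho\ge0$ and $\beta\in(-\pi,\pi]$. Define
$$X=\frac{\rho-\ell}{\ell^3},\qquad Y=\frac{\beta-\alpha}{\ell},\qquad S=\dot\beta,\qquad W=2(Y+1)+\ell\dot X+\frac X2 . \tag{11}$$
Choose the signs successively so that
$$\varsigma_jW(t_j)\le0, \tag{12}$$
taking $\varsigma_j=1$ if $\rho(t_j)=0$. By causality, $W(t_j)$ depends only on the earlier signs. Hence each controller and initial state determine one admissible disturbance.

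## V. TRACKING ANALYSIS

### A. Upper Bound

**Lemma 1.** There is $c_0>0$ such that, for small $\ell$ and uniformly in $P\in[0,1]$, the solution of (5) and (6) exists for all $t\ge0$ and satisfies
$$|x_0|\le C\ell^4,\qquad |\ddot x_0|\le C\ell^2,\qquad |\xi_0|+|\dot\xi_0|+|\ddot\xi_0|\le C,\qquad |\xi_0^{(3)}|\le C/\ell .$$

*Proof.* Let $\mathsf A$ be the companion matrix of $(s+1)^4$, and let $\mathsf e_i$ be the unit vectors of $\mathbb R^4$. Differentiation gives $z(0)=0$ and
$$\dot z=\lambda\big(\mathsf Az+c_0d_1\mathsf e_3+d_2\mathsf e_4\big),\qquad d_1=\tfrac{d}{dt}(\kappa_0\dot\xi_0^2),\qquad d_2=\ddot a_1+\ddot a_3\xi_0 .$$

Put $L_1=1+(D_0+1)/(g-D_0)$ and $L_2=1+D_1(1+L_1)/(g-D_0)$. Consider an initial interval on which $|\xi_0|\le L_1$ and $|\dot\xi_0|\le L_2$. There $|d_2|\le C$, and (6) gives $|d_1|\le C(1+|z|)$. Since $\mathsf A$ is Hurwitz,
$$\sup|z|\le C+Cc_0(1+\sup|z|).$$
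Fixing $c_0$ small yields $|z|\le C$.

Consequently
$$a_3\xi_0=-a_1-P+O(\ell),\qquad a_3\dot\xi_0=-\dot a_1-\dot a_3\xi_0+O(\ell).$$
Since $a_3\ge g-D_0$, the two assumed inequalities are strict for small $\ell$, so they hold for all time. The stated bounds follow from $|z|\le C$, $|\dot z|\le C/\ell$ and (6). ∎

**Lemma 2.** There is $K$ such that, for small $\ell$ and every $\Omega\ge\ell^{-5/4}$, the controller (7), (8) applied to $\ddot x=F$ is defined for all time and gives
$$|x|\le C\ell^{3/2}\Omega^{-2},\qquad |F|\le C\ell^{3/2},\qquad |\xi|+|\dot\xi|\le C,\qquad |\ddot\theta|\le C_1\ell^{1/2}\Omega ,$$
with $C_1$ independent of $\ell$ and $\Omega$. Moreover, $\xi^{(3)}$ is bounded.

*Proof.* Until $K$ is fixed, constants are independent of $K$, and $\ell$ is small in terms of $K$. Consider an initial interval on which
$$|v^{(j)}|\le\tfrac12P\Lambda^j,\qquad j=0,\dots,3. \tag{13}$$
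Lemma 1 gives $|A^{(j)}|\le C\sqrt{K\ell}\,\Lambda^j$ for $j\le3$. Hence
$$|\chi|\le C\sqrt K\ell^{7/4},\qquad \dot\chi=A\cos\Omega t+\frac{\dot A}{\Omega}\sin\Omega t,\qquad \frac{|\dot A|}{\Omega}\le C\sqrt K\ell^{3/4}.$$

Subtracting (5) from $\ddot x=F$ gives
$$\ddot x=\ddot x_0-P+a_3\chi+\ell\kappa_0(2\dot\xi_0\dot\chi+\dot\chi^2)+O(\ell|\chi|).$$
Also, $\ell\kappa_0\dot\chi^2=(P+v)(1+\cos2\Omega t)+O(K\ell^{9/4})$. Therefore
$$\ddot x=v+c_1\cos\Omega t+c_2\sin\Omega t+c_3\cos2\Omega t+O(\ell^2), \tag{14}$$
where
$$c_1=2\ell\kappa_0\dot\xi_0A,\qquad c_2=\frac{a_3A+2\ell\kappa_0\dot\xi_0\dot A}{\Omega},\qquad c_3=P+v .$$
For $j\le2$, these satisfy $|c_i^{(j)}|\le C\sqrt K\ell^{3/2}\Lambda^j$. In addition, $|c_2|\le C\sqrt K\ell^{7/4}$.

Let $G_1,G_2,G_3$ be the zero-mean second antiderivatives of the three sinusoids, so that $|G_i|\le\Omega^{-2}$. Use the identity
$$c\,\ddot G=\tfrac{d^2}{dt^2}(cG)-2\tfrac{d}{dt}(\dot cG)+\ddot cG .$$
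With $Z_2=\sum c_iG_i$ and $Z_1=-2\sum\dot c_iG_i$, and since $\Lambda^2/\Omega^2=\ell^{1/2}$, equation (14) becomes
$$\ddot x=v+\ddot Z_2+\dot Z_1+Z_0,\qquad |Z_j|\le C\sqrt K\ell^2\Lambda^{-j}.$$

Set $y_1=\Lambda^2(x-Z_2)$ and $y_2=\Lambda(\dot x-\dot Z_2-Z_1)$. Then
$$\dot y_1=\Lambda(y_2+\Lambda Z_1),\qquad \dot y_2=\Lambda(v+Z_0),\qquad v=-\mathcal C(\partial_t/\Lambda)(y_1+\Lambda^2Z_2).$$
In the time $\Lambda t$, this is a fixed stable linear system with inputs $O(\sqrt K\ell^2)$. Its initial state has the same bound, because $\dot G_1(0)=\dot G_3(0)=0$ and $\Lambda|c_2\dot G_2|\le C\sqrt K\ell^2$.

Since $\mathcal C$ has relative degree four, the quantities $\Lambda^{-j}v^{(j)}$ for $j\le3$ are fixed linear functions of the state. Thus
$$\Lambda^2|x|+\max_{j\le3}\Lambda^{-j}|v^{(j)}|\le C\sqrt K\ell^2 .$$
Fix $K$ so that $C\sqrt K\le K/4$. Then (13) is strict and holds for all time.

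It follows that $|x|\le C\ell^2\Lambda^{-2}=C\ell^{3/2}\Omega^{-2}$. The other claims follow from (7), (14) and $|\ddot\theta|\le|\ddot\xi|+\dot\xi^2$. ∎

**Theorem 1.** Under Assumption 1 and $U>g+D_0$, there are $\ell_0,M_0,C>0$ with the following property. For $0<\ell\le\ell_0$ and $M\in[M_0,\infty]$, some controller satisfying Assumption 2, started from the state specified in Section III, achieves
$$\psi\equiv0,\qquad 0<u\le U,\qquad \sup_{t\ge0}|p(t)|\le C\,\mathcal E(\ell,M)$$
for every admissible disturbance. Its thrust and torque are bounded and Lipschitz, with constants that may depend on $\ell$, $M$, the mass-inertia parameters and the bounds on $\Delta_2$.

*Proof.* Put
$$\mu_0=\tfrac12\min\{1,\ g-D_0,\ U-g-D_0\},\qquad \Omega=\frac{\mu_0\bar M}{C_1\sqrt\ell}.$$
If $\Omega\ge\ell^{-5/4}$, use the vibrating controller. Lemma 2 gives $|x|\le C\mathcal E$ and $|\ddot\theta|\le\mu_0\bar M$. Otherwise $\bar M\le C\ell^{-3/4}$, so $\ell^4\le C\mathcal E$. In that case use the smooth controller, with $M_0$ the bound on $|\ddot\theta|$ supplied by Lemma 1.

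In both cases, for small $\ell$,
$$|\ddot\theta|\le M,\qquad \ell|\ddot\theta|\le\mu_0,\qquad \xi=-a_1/a_3+O(\ell).$$
Hence $u_k=(a_1^2+a_3^2)^{1/2}-\ell\ddot\theta+O(\ell)$. This signal is Lipschitz and bounded away from zero.

By (4) and (9),
$$\ddot p_2+2\dot p_2+p_2=-u_k(r-r_c).$$
While $|p_2|,|\dot p_2|\le1$, the signals $r_c$, $r$ and $\ddot p_2$ are bounded independently of $N$, and so is the Lipschitz constant of $r_c$. Since $r_c(0)=0$, it follows that $|r-r_c|\le C'/N$, with $C'$ independent of $N$. A sufficiently large $N$ therefore keeps $|p_2|,|\dot p_2|,|\ddot p_2|\le\ell^5$ for all time. Also $p_3\equiv0$, which proves the error bound.

Finally, $u^2=u_k^2+(a_2+\ddot p_2)^2$ gives $\big|u-|a|\big|\le\mu_0+O(\ell)$, so $0<u\le U$. The Euler angles have bounded Lipschitz second derivatives. Hence the thrust and the torque computed from (1) are bounded and Lipschitz. ∎

### B. Lower Bound

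**Theorem 2.** There are $\ell_0,\gamma>0$ with the following property. Let $0<\ell\le\ell_0$ and $M\in(0,\infty]$. For every controller satisfying Assumption 2 and every initial state, some disturbance satisfying Assumption 1 gives
$$\limsup_{t\to\infty}|p(t)|\ge\gamma\,\mathcal E(\ell,M)\qquad\text{or}\qquad \limsup_{t\to\infty}|\psi(t)|\ge\gamma\ell^2 .$$

*Proof.* Use the disturbance (10), (12), and suppose that both inequalities fail. Then, at all late times,
$$|p|\le E:=\gamma\mathcal E,\qquad |\psi|\le\gamma\ell^2 .$$
The constants below are independent of $\gamma\in(0,1)$ and $M$, and $\ell$ is small in terms of $\gamma$. Put
$$\mu=\ell\bar M\le1,\qquad \epsilon=E/\ell^3=\gamma\min\{\ell,\ \ell^{3/2}\mu^{-2}\},\qquad \eta=\gamma^{1/3}\ell^{1/2}.$$
We use Landau's inequality $|f'(t)|\le2\sup|f|/h+h\sup|f''|/2$, with suprema over $[t,t+h]$.

*Step 1: the ball-and-beam equation.* Since $Re_1=(\cos\psi\cos\theta,\ \sin\psi\cos\theta,\ \sin\theta)$ and $\ell\psi^2\le E$, we have $|\bar q+\ell n(\theta)|\le2E$. Hence
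$$|\rho-\ell|\le2E,\qquad |\beta-\theta|\le CE/\ell,\qquad |\beta-\alpha|\le2 .$$
Because $b\perp Re_1$, also $|b\cdot n(\beta)|\le C\gamma\ell^2$.

The thrust limit bounds $\ddot q$. Landau's inequality with $h=\sqrt\ell$ then gives $|\dot\rho|\le C\sqrt\ell$ and $|\dot\beta|\le C/\sqrt\ell$. In polar coordinates, (1) yields
$$\ddot\rho=\rho\dot\beta^2+\sin(\beta-\alpha)+O(\gamma\ell^2),\qquad \rho\ddot\beta+2\dot\rho\dot\beta=O(1).$$
In particular, $|\ddot\beta|\le C/\ell$.

Fix a late $t_j$, write $\varsigma=\varsigma_j$, and let primes denote derivatives in $T=(t-t_j)/\ell$. Put $V=-\sin(\ell Y)/\ell$. For $|T|\le c/\ell$, with a fixed $c>0$,
$$X''=S^2-V+O(\gamma\ell),\qquad Y'=S+1-\varsigma\ell B',\qquad |X|\le2\epsilon,\qquad |\ell Y|\le2. \tag{15}$$

Moreover,
$$|S(T_1)-S(T_2)|\le C\mu|T_1-T_2|+C\ell . \tag{16}$$
For $\mu=1$, this follows from $|S'|\le C$. For $\mu<1$, the pitch rate $\dot\theta$ is $\mu$-Lipschitz in $T$. The function $(\beta-\theta)/\ell$ is $O(\ell^2)$ and has a bounded second derivative in $T$. By Landau's inequality with $h=\ell$, its first derivative $S-\dot\theta$ is $O(\ell)$. This proves (16).

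*Step 2: a pointwise constraint.* Let $h=\sqrt{\epsilon/\eta}$, so that $h\le\ell^{1/4}$ and $\mu h\le\eta$. The second difference of $X$ with step $h$, divided by $h^2$, is an average of $X''$ over $[T-h,T+h]$. By (15), the same average of $S^2-V$ is $O(\epsilon/h^2+\gamma\ell)=O(\eta)$.

On this interval, $S$ differs from $S(T)$ by $O(\eta)$, by (16). Likewise $V$ differs from $V(T)$ by at most $h(|S(T)+1|+C\eta)$. Therefore, at each time,
$$|S^2-V|\le C\eta(1+|S|)+h|S+1| . \tag{17}$$

*Step 3: confinement near $S=Y=-1$.* Each argument in this step needs a time $O(\ell^{-1/2})$ to reach a contradiction. The available interval has length of order $1/\ell$, so all conclusions hold on $[0,\ell^{-1/2}]$.

The right side of (17) is $o(1)(1+|S|)$ as $\ell\to0$. Also $0.4\le-V/Y\le1$ for $Y\ne0$. In particular, $Y\le1$.

(a) If $Y\ge-1/2$, then (17) gives $|S|\le3/4$, and so $Y'\ge1/5$. This persists until $Y>1$, which is impossible. Hence $Y<-1/2$, and (17) gives $|S|\ge\frac12\sqrt{|Y|}$.

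(b) It follows that $S$ does not change sign. If $S>0$, then $Y'\ge\frac12\sqrt{|Y|}$. Since $|Y|\le2/\ell$, the level $-1/2$ is reached in time $O(\ell^{-1/2})$, contradicting (a). Hence $S<0$.

(c) If $Y\le-25$, then $Y'\le-\frac14\sqrt{|Y|}$. This persists and gives $Y<-2/\ell$ in time $O(\ell^{-1/2})$, contradicting (15). Hence $-25<Y<-1/2$, and $S$ is bounded.

(d) Put $\tilde S=S+1$ and $\tilde Y=Y+1$. Now $V=-Y+O(\ell^2)$, so (17) becomes
$$|\tilde Y-(1-S)\tilde S|\le C\eta+h|\tilde S| .$$
Thus $\tilde Y=w\tilde S+O(\eta)$ for some $w(T)\in[1/2,C]$, and (15) gives $\tilde Y'=\tilde Y/w+O(\eta)$. If $|\tilde Y|$ exceeded a sufficiently large fixed multiple of $\eta$, it would grow exponentially and violate (c) in time $O(\log(1/\eta))$.

We conclude that
$$|\tilde Y|+|\tilde S|\le C\eta\qquad\text{on }[0,\ell^{-1/2}]. \tag{18}$$

*Step 4: the unstable mode.* By (15) and (18),
$$X''=\tilde Y-2\tilde S+O(\eta^2).$$
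The variable $W=2\tilde Y+X'+X/2$ of (11) is therefore bounded. Since $|X|\le2\eta^2$, it satisfies
$$W'=\tfrac12W-2\varsigma\ell B'+O(\eta^2).$$
Multiply by $e^{-T/2}$ and integrate over $[0,\ell^{-1/2}]$. The terminal term is exponentially small. Integrating the term in $B'$ by parts gives
$$\varsigma W|_{T=0}=\ell\int_0^1e^{-T/2}B(T)\,dT+O(\gamma^{2/3}\ell).$$
The integral is a fixed positive number. For sufficiently small $\gamma$, the right side is positive, which contradicts (12). ∎

**Corollary 1.** Let $E^*(\ell,M)$ be the infimum of the worst-case value of $\limsup_{t\to\infty}|p|$. The infimum is over initial states and over controllers that satisfy Assumption 2 and give $\psi\to0$ for every admissible disturbance. For small $\ell$ and $M\ge M_0$, up to constant factors,
$$E^*(\ell,M)\asymp\begin{cases}\ell^4, & M\le\ell^{-3/4},\\ \ell^{5/2}M^{-2}, & \ell^{-3/4}\le M\le\ell^{-1},\\ \ell^{9/2}, & \ell^{-1}\le M\le\infty.\end{cases}$$

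*Proof.* Combine Theorems 1 and 2 with (2). ∎

The proofs explain the two exponents. When the required force turns nose-down at rate $s_0$, the error dynamics acquire the unstable zero $g/(2\ell s_0)$, which appears as the growth rate of $W$. This zero accounts for the order $\ell^4$. A vibration can overcome it through the quadratic term in the pitch rate, but the vibration itself causes the error $\ell^{3/2}\Omega^{-2}$. The thrust limit restricts the useful frequency to order $\ell^{-3/2}$, which gives $\ell^{9/2}$.

## VI. CONCLUSION

For a thrust-limited multi-rotor UAV hovering at fixed yaw, an arbitrarily small shift of the CoG along the body $x$-axis rules out asymptotic rejection of disturbances with two bounded derivatives. Better mass-inertia estimation cannot help, since the lower bound allows all parameters to be known. The unavoidable error is nevertheless very small. It is of order $\ell^{9/2}$, or of order $\ell^4$ under a fixed, sufficiently large limit on the pitch acceleration.

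The matching controllers assume noise-free measurements and a suitable initial state, and no uniform bound on their roll torque or input rates is claimed. The leading constants, and the optimal error when the yaw tolerance exceeds order $\ell^2$, are not determined here.
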